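# CERTIFYING CAUSES BY QUANTILE SEPARATION UNDER ARBITRARY HIDDEN CONFOUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Uncertainty-based causal discovery orders variables by conditional variance, entropy, or quantile separation. However, its guarantees exclude hidden confounders, and its nonparametric error bounds require smoothness and margin assumptions. We remove both limitations using a *floor* on the uncertainty of each variable's own noise. The quantile-separation condition behind the PASS algorithm supplies such a floor, which can be read from the marginal distributions. Allowing arbitrary hidden variables, we characterize exactly which ancestors and effects the floors identify. Under a fractional-moment bound, our algorithm reports a false ancestor with probability at most $\alpha$, for every sample size and every regression method. It asymptotically finds all identified ancestors. No valid test can certify any other ancestral relation between dependent variables, even if it assumes faithfulness and no hidden variables. Finally, every assumption on the noise laws is equivalent to a floor for certifying ancestors, and assumptions that leave location and scale free certify nothing.

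## 1 INTRODUCTION

Equal noise variances identify a linear Gaussian causal model (Peters & Bühlmann, 2014). The same principle applies to nonparametric regression functions (Gao et al., 2020), Bregman information (Rajendran et al., 2021), and entropy (Gao & Aragam, 2021). Anonymous (2026) extends it to heteroskedastic and heavy-tailed structural causal models (SCMs) through the Pairwise Average Separation Score (PASS).

These results do not tell a practitioner when a reported cause can be trusted. They assume that every common cause is measured. Their guarantees are also asymptotic or depend on unknown margins. The second problem is fundamental: faithfulness does not yield uniformly consistent causal inference (Robins et al., 2003), and conditional independence has no nontrivial distribution-free test for continuous data (Shah & Peters, 2020).

We determine which conclusions of uncertainty-based discovery survive both problems. Our starting point is that only the descendants of a variable carry information about its own noise. If a set of variables predicts $X_j$ better than that noise permits, the set contains a descendant of $j$, whatever is hidden. Moreover, good prediction can be verified on held-out data without assumptions on the predictor. We show that recursive use of this observation is complete, both for identification and for testing.

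We make four contributions:

- **Complete identification with hidden variables.** Sink removal computes exactly the ancestors shared by all SCMs that respect the floors, using $O(p^3)$ scores. One further score decides whether the effects of a variable are identified (Theorems 5.1 and 5.2).
- **Finite-sample error control.** We control the familywise error of ancestor claims without smoothness, faithfulness, margins, or a correctly specified regression. Infinite variances are allowed (Theorem 6.1).
- **Optimality in the original PASS model.** Among dependent pairs, no valid test certifies more ancestors, even under all the structural assumptions of Anonymous (2026). Edges accompanied by an indirect path cannot be certified at all (Theorem 7.1 and Corollary 7.1).
- **Necessity of floors.** For any assumption on the noise laws, sink removal with a suitable uncertainty measure finds all certifiable ancestors. The dependence on measurement units cannot be avoided (Theorem 7.2).

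## 2 Related Work

**Uncertainty-based causal discovery.** We take PASS, its monotonicity, and recursive sink removal from Anonymous (2026). Earlier removal algorithms use variances (Chen et al., 2019). Known noise variances appear in Loh & Bühlmann (2014). Closest to our removal rule, Feigenbaum et al. (2024) find sinks in discrete SCMs by comparing conditional entropies with noise entropies. These works assume no hidden confounders. We require only lower bounds on the noise and allow any hidden structure.

**Causal discovery with hidden variables.** FCI recovers an equivalence class under faithfulness (Spirtes et al., 2000). More is identified in linear non-Gaussian models (Salehkaleybar et al., 2020), in additive models (Li et al., 2024; Pham et al., 2026), or with auxiliary variables that induce heteroskedasticity (Zou et al., 2026). We assume no functional form. Our reasoning is related to sensitivity analysis, which asks how strong a confounder must be to explain an association (Cornfield et al., 1959; Cinelli & Hazlett, 2020). Joly-Smith et al. (2024) also use intrinsic noise to detect causation, through a covariance identity for an added reporter gene.

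**Error control in causal discovery.** Confidence statements are available for linear equal-variance models (Strieder & Drton, 2023), linear non-Gaussian models (Schultheiss & Bühlmann, 2023), and additive-noise orderings (Wang et al., 2023), all without hidden confounders. Our one-sided use of an arbitrary predictor resembles Floodgate (Zhang & Janson, 2020). Our converse adapts the idea of Shah & Peters (2020) of hiding one variable in the fine digits of another. The role of convex hulls in testing goes back to Kraft (1955).

## 3 Structural Causal Models and Notation

Let $V=\{1,\dots,p\}$, $p\ge2$, index real-valued observed variables. Let $H$ index finitely many hidden variables with values in standard Borel spaces. An SCM on a directed acyclic graph (DAG) $G$ with nodes $V\cup H$ has assignments

$$X_j=f_j(X_{\mathrm{Pa}(j)},\varepsilon_j),\qquad j\in V\cup H,$$

with measurable $f_j$ and independent $\varepsilon_j$. Hidden nodes may be confounders or mediators. We write $P$ for the law of $X_V$.

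The set $\mathrm{An}(v)$ consists of $v$ and its observed ancestors. A *causal order* is an ordering $\pi$ of $V$ in which ancestors precede their descendants. The observed nodes before $j$ form $\mathrm{Pred}_\pi(j)$.

Fix $0<\beta\le1$ and assume $\mathbb E|X_j|^\beta<\infty$ for $j\in V$. If $Y,Y'$ are conditionally i.i.d. given $Z$, the pairwise quantile separation and PASS are

$$\Gamma(Y\mid Z)=\mathbb E\big(|Y-Y'|^\beta\mid Z\big),\qquad S(Y\mid Z)=\mathbb E\,\Gamma(Y\mid Z).$$

Write $S(j\mid A)=S(X_j\mid X_A)$, $S(j)=S(j\mid\varnothing)$, and $\Omega_{j,R}=S(j\mid R\setminus\{j\})$. We use Proposition 4.1 of Anonymous (2026), whose proof is recalled in Appendix A.1:

$$S(Y\mid Z,Z')\le S(Y\mid Z),\quad\text{with equality if and only if }Y\perp Z'\mid Z.\tag{1}$$

A *PASS model* is an SCM satisfying the identifying assumptions of that paper. It has no hidden nodes, is faithful, and satisfies $S(u\mid\mathrm{Pa}(u))\le S(v\mid\mathrm{Pa}(v))$ on every edge $u\to v$.

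## 4 Noise Floors and Cores

### 4.1 Noise Floors

The *intrinsic PASS* of $j\in V$ is $s_j^*=S(j\mid\mathrm{Pa}(j))$, where the parents include hidden ones. Nonnegative numbers $s=(s_j)_{j\in V}$ are *floors* for an SCM if $s_j^*\ge s_j$ for every $j$. Let $\mathcal M(s,P)$ be the set of SCMs that have floors $s$ and generate $P$.

**Lemma 4.1** (Floor inequality)**.** *If $j\in R\subseteq V$ has no descendant in $R\setminus\{j\}$, then $\Omega_{j,R}\ge s_j^*$.*

Floors may be *known* from the physics of a system or from replicates. Indeed, $s_j^*$ is the mean $\beta$-powered distance between two copies of $X_j$ that share all their inputs. This is the comparison made in dual-reporter experiments (Elowitz et al., 2002).

Floors may also be determined by $P$. Call an SCM *anchored* if

$$\sigma(P):=\min_{i\in V}S(i)$$

is a floor for every observed node. This holds whenever an observed node of smallest intrinsic PASS has no parents. For example, equal noise levels and one exogenous observed variable suffice, and we need not know which variable it is. The edgewise condition also supplies floors.

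**Proposition 4.1** (Floors from the edgewise condition)**.** *Suppose $s_u^*\le s_v^*$ whenever $u\in\mathrm{An}(v)$.*

*(i) If every set $\mathrm{An}(j)$ contains a parentless node, the SCM is anchored. In particular, every PASS model is anchored.*

*(ii) If $S(j\mid\mathrm{An}(j)\setminus\{j\})\le\Lambda s_j^*$ for every $j\in V$ and some $\Lambda\ge1$, then*

$$s_j:=\Lambda^{-1}\max_{A\subseteq V\setminus\{j\}}\ \min_{i\in V\setminus A}S(i\mid A)\tag{2}$$

*satisfies $s_j^*/\Lambda\le s_j\le s_j^*$.*

The parameter $\Lambda$ bounds the strength of hidden causes, and $\Lambda=1$ is valid when there are none. Known and anchored floors require no such bound.

### 4.2 Certificates and Cores

Fix $P$ and $s$. We use three definitions.

- A node $j\in R$ is *removable from $R$* if $\Omega_{j,R}\ge s_j$.
- An ordering $\pi$ is *feasible* if $S(j\mid\mathrm{Pred}_\pi(j))\ge s_j$ for every $j$.
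- A set $R\ni v$ is a *certificate for $v$* if no node of $R\setminus\{v\}$ is removable from $R$.

**Proposition 4.2** (Cores)**.** *Each node $v$ has a largest certificate $C(v)$, called its core. Starting from $V$ and deleting removable nodes other than $v$, in any sequence, always ends at $C(v)$. If every nonempty set has a removable node, some feasible ordering has $\mathrm{Pred}_\pi(v)=C(v)\setminus\{v\}$.*

All cores can therefore be computed from $O(p^3)$ scores. The irrelevance of the deletion sequence is the standard shelling property of antimatroids (Korte et al., 1991).

## 5 Identifiability via Cores

We first determine the identified ancestors and then the identified effects.

### 5.1 Ancestor Recovery

By Lemma 4.1, every node of a certificate other than $v$ has a descendant inside the certificate. Following these descendants must end at $v$. The next theorem shows that this argument finds every identified ancestor.

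**Theorem 5.1** (Complete ancestor identification)**.** *Suppose $\mathcal M(s,P)$ is nonempty.*

*(i) An ordering is a causal order of some SCM in $\mathcal M(s,P)$ if and only if it is feasible.*

*(ii) Every SCM in $\mathcal M(s,P)$ satisfies $C(v)\subseteq\mathrm{An}(v)$ for all $v$.*

*(iii) For each $v$, some SCM in $\mathcal M(s,P)$ has $\mathrm{An}(v)=C(v)$ and $s_j^*=s_j$ for all $j$.*

Part (iii) shows that knowing the noise levels exactly identifies no more ancestors than knowing them as lower bounds. With a common floor, a maximizer of $\Omega_{j,R}$ is always removable. Hence the population ordering of the original PASS algorithm respects every identified ancestral relation, even under confounding.

**Example.** Let $L,\eta_1,\eta_2,\eta_3$ be i.i.d. and nondegenerate, with $L$ hidden, and set

$$X_1=\eta_1,\qquad X_2=aL+\eta_2,\qquad X_3=bX_2+cL+\eta_3.$$

This SCM is anchored, and its confounded edge $2\to3$ has no instrument. For $b\ne0$, solving for $X_2$ and using (1) gives $S(2\mid3)\le|b|^{-\beta}(1+|c|^\beta)\sigma(P)$. Thus $2\in C(3)$ whenever $|b|^\beta>1+|c|^\beta$, for every $a$ and every noise law.

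**Corollary 5.1** (Full recovery)**.** *Suppose $P$ is generated by a faithful SCM without hidden nodes, and $s_j=s_j^*$ for all $j$. Then $C(v)=\mathrm{An}(v)$ and $S(v\mid C(v)\setminus\{v\})=s_v$ for every $v$.*

With the floors (2) and $\Lambda=1$, this recovers the ordering identifiability of Anonymous (2026). For equal noise levels it applies with anchored floors. In that case, no anchored explanation with hidden variables can dispute any true ancestral relation.

### 5.2 Effect Recovery

Let $A$ be a set of proper observed ancestors of $u$. A *policy* is a conditional density $g(x_u\mid x_A)$. Let $P^g$ be the law of $X_V$ when $X_u$ is drawn from $g(\cdot\mid X_A)$ using fresh randomness.

**Theorem 5.2** (Complete effect identification)**.** *Suppose $P$ has a density $\rho$ and $\mathcal M(s,P)$ is nonempty. Put $A=C(u)\setminus\{u\}$ and $D=V\setminus C(u)$. Let $g$ be a policy that vanishes where $\rho(x_u\mid x_A)$ does. One of the following cases holds.*

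*(i) $S(u\mid A)=s_u$. Then, in every SCM of $\mathcal M(s,P)$, the law $P^g$ has density*

$$\rho(x)\,g(x_u\mid x_A)/\rho(x_u\mid x_A).$$

*(ii) $S(u\mid A)>s_u$. Then, as the SCM ranges over $\mathcal M(s,P)$, the laws of $X_D$ under $P^g$ are dense in total variation among all laws on $\mathbb R^D$.*

Under Corollary 5.1, case (i) holds at every node. In case (ii), a hidden variable can record fine digits of $X_u$ at almost no cost in PASS. An entropy floor limits this possibility and gives quantitative bounds. Such a floor holds, for example, when $X_u$ has additive noise with a known density of finite entropy.

**Proposition 5.1** (Effect bounds)**.** *Suppose the conditional differential entropy of $X_u$ given all its parents is finite and at least $h$. Let $A\subseteq\mathrm{An}(u)\setminus\{u\}$, and let $q,g$ be policies with $g\le Bq$ and $\log q(X_u\mid X_A)$ integrable. Put $\Delta=-\mathbb E\log q(X_u\mid X_A)-h$. For every measurable $F:\mathbb R^p\to[0,1]$,*

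$$\left|\int F\,dP^g-\mathbb E\left[F(X_V)\frac{g(X_u\mid X_A)}{q(X_u\mid X_A)}\right]\right|\le B\sqrt{\Delta/2}.$$

The observable excess loss $\Delta$ bounds the combined bias from hidden confounding and from misspecifying $q$.

## 6 Algorithm

We turn cores into a procedure with finite-sample error control. In this section the floors are known or anchored, and $\max_j\mathbb E|X_j|^{2\beta}\le M^2$ for a known $M$. Taking $\beta<1/2$ permits Cauchy tails.

### 6.1 Held-Out Scores

Split the i.i.d. data into samples $I_1,I_2,I_3$ of size $n$. On $I_1$, an arbitrary learner fits a conditional law $Q_{j,R}$ for $X_j$ given $X_{R\setminus\{j\}}$. Each predicted law must have a finite $\beta$-moment. It may, for example, be uniform on a list of fitted quantiles. We evaluate it by the energy loss (Gneiting & Raftery, 2007),

$$\ell(Q,y)=2\int|y-x|^\beta Q(dx)-\iint|x-x'|^\beta Q(dx)Q(dx').$$

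Its expectation is at least $\Omega_{j,R}$. A poor fit can therefore conceal a certificate but cannot create one.

Let $\overline\Omega_{j,R}$ be the average loss on $I_2$. From $I_3$, form $k=\lceil8\log(p^2/\alpha)\rceil$ disjoint blocks of size $m=2\lfloor n/(2k)\rfloor$. Let $\widehat\Omega_{j,R}$ be the median of the block averages of the loss. This is the median-of-means estimator (Lugosi & Mendelson, 2019).

For known floors, set $\overline s_j=\widehat s_j=s_j$. For anchored floors, estimate each $S(i)$ from $|X_i-X_i'|^\beta$ over disjoint pairs of observations. Use the average on $I_2$ and the median of block averages on $I_3$. The respective minima over $i$ define $\overline s_j$ and $\widehat s_j$.

### 6.2 The Certification Algorithm

**Algorithm 1** Certified ancestors

**Given:** samples $I_1,I_2,I_3$, a learner, the bound $M$, and a level $\alpha\in(0,1)$.

**Stage 1: Proposal**
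- **for** each $v\in V$ **do**
  - $R_v\leftarrow V$
  - **while** some $j\in R_v\setminus\{v\}$ has $\overline\Omega_{j,R_v}\ge\overline s_j-Mn^{-1/4}$, delete the first such $j$

**Stage 2: Certification**
- **for** each $v\in V$ **do**
  - **if** $m>0$ and $\widehat\Omega_{j,R_v}<\widehat s_j-12M/\sqrt m$ for all $j\in R_v\setminus\{v\}$, set $\widehat C(v)\leftarrow R_v$
  - **else** set $\widehat C(v)\leftarrow\{v\}$

**Return:** $\widehat C(v)$ for all $v\in V$.

### 6.3 Validity and Consistency

Call a learner *risk-consistent* if its expected loss on a new observation tends to $\Omega_{j,R}$ for every $(j,R)$ with $|R|\ge2$.

**Theorem 6.1** (Certified ancestor recovery)**.** *Consider any SCM with the stated floors and moment bound.*

*(i) For every $n$ and every learner,*

$$\mathbb P\big(\widehat C(v)\subseteq\mathrm{An}(v)\text{ for all }v\big)\ge1-\alpha.$$

*This remains true if Stage 1 is replaced by any rule that does not use $I_3$.*

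*(ii) Given $I_1,I_2$, suppose that for all $v$ and $j\in R_v\setminus\{v\}$, the loss of $Q_{j,R_v}$ has mean at most $s_j-\gamma$ and variance at most $8M^2$, where $\gamma>0$. If $m>(24M/\gamma)^2$, all proposals are accepted with probability at least $1-\alpha$.*

*(iii) For a risk-consistent learner, $\mathbb P(\widehat C(v)=C(v)\text{ for all }v)\to1$. If $P$ has a density, the empirical response distribution of the $\lceil\sqrt n\rceil$ nearest neighbors is risk-consistent.*

Part (i) covers misspecified additive splines, such as those in the experiments of Anonymous (2026). By part (ii), checking good proposals takes $O(M^2\gamma^{-2}\log(p/\alpha))$ observations, whatever the in-degree or the number of hidden variables.

## 7 Optimality

A *test* is a measurable function $\psi$ of $n$ observations with values in $[0,1]$. It has *level $\alpha$* over a class of SCMs if $\mathbb E\psi\le\alpha$ under every member that satisfies the null hypothesis.

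### 7.1 Optimality within PASS Models

One might expect to certify more by assuming faithfulness, the edgewise condition, and no hidden variables. The next theorem rules this out. Let $\mathcal P_M(G)$ be the set of laws of PASS models on $G$ that satisfy the moment bound. We use anchored floors throughout this subsection.

**Theorem 7.1** (Feasible orderings cannot be rejected)**.** *Let $P$ have a density and satisfy $\max_j\mathbb E|X_j|^{2\beta}<M^2$. Let $\pi$ be a feasible ordering whose first node minimizes $S(i)$. Let $G$ be any DAG on $V$ containing the directed path that follows $\pi$. Then, for every $n$ and every test $\psi$,*

$$\mathbb E_{P^n}\psi\le\sup_{Q\in\mathcal P_M(G)}\mathbb E_{Q^n}\psi.$$

**Corollary 7.1** (Limits of certification)**.** *Let $P$ satisfy the density and moment conditions of Theorem 7.1. Consider tests of level $\alpha$ over the PASS models that satisfy the moment bound.*

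*(i) Suppose $P$ comes from an anchored SCM, $X_u$ and $X_v$ are dependent, and $u\notin C(v)$. Every test of the null hypothesis $u\notin\mathrm{An}(v)$ has power at most $\alpha$ at $P$, for every $n$.*

*(ii) Suppose $P$ comes from a PASS model containing an edge $u\to v$ and another directed path from $u$ to $v$. Every test of the null hypothesis $u\notin\mathrm{Pa}(v)$ has power at most $\alpha$ at $P$, for every $n$.*

Part (i) and Theorem 6.1 give a dichotomy for dependent pairs. An ancestral relation is either certifiable under arbitrary hidden confounding, or not certifiable even in its absence.

Both cases occur among PASS models. With equal noise levels, every ancestor is certifiable by Corollary 5.1. In contrast, take $X_1=\eta_1$, $X_2=X_1+2\eta_2$, and $X_3=X_2+2\eta_3$ with standard Gaussian noise. Here $\mathrm{Var}(X_3\mid X_1)=8$ and $\mathrm{Var}(X_2\mid X_1,X_3)=2$, so $(1,3,2)$ is feasible. The relation $2\to3$ is identified within PASS models, but no valid test can certify it.

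Anonymous (2026) leaves guarantees for a data-dependent parent threshold open. Part (ii) shows that no such rule can control false edges uniformly and also detect all true edges.

### 7.2 General Assumptions on the Noise

For each $j\in V$, let $\mathcal N_j$ be any nonempty set of densities on $\mathbb R$. An *$\mathcal N$-model* is an SCM in which $X_j$ has a density in $\mathcal N_j$ for every value of its parents. Examples include Gaussian densities of variance at least one, all Cauchy densities, and all densities bounded by a constant.

Define the concave uncertainty measure

$$U_j(\nu)=-\inf\{\mathrm{TV}(\nu,\nu'):\nu'\in\mathrm{conv}\,\mathcal N_j\}.$$

Let $C^{\mathcal N}(v)$ be the core obtained by replacing $S(j\mid A)$ with $\mathbb E\,U_j(P_{X_j\mid X_A})$ and using floors equal to zero.

**Theorem 7.2** (Sink removal is universal)**.** *Fix $\mathcal N$ and $\alpha$.*

*(i) There is a procedure $\widehat C$ such that, under every $\mathcal N$-model, $\mathbb P(\widehat C(v)\subseteq\mathrm{An}(v)\text{ for all }v)\ge1-\alpha$ for every $n$, and $\mathbb P(\widehat C(v)\supseteq C^{\mathcal N}(v)\text{ for all }v)\to1$.*

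*(ii) Suppose $P$ comes from an $\mathcal N$-model and $u\notin C^{\mathcal N}(v)$. Every test of $u\notin\mathrm{An}(v)$ with level $\alpha$ over $\mathcal N$-models has power at most $\alpha$ at $P$.*

*(iii) If every $\mathcal N_j$ is closed under shifts and positive rescalings, then $C^{\mathcal N}(v)=\{v\}$ for all $v$.*

Sensitivity to measurement units is a common objection to uncertainty-based methods. When mechanisms and hidden variables are unrestricted, part (iii) shows that no certification is possible without it.

## 8 Conclusion

Noise floors turn sink removal into a complete method for identifying and certifying ancestors under arbitrary hidden confounding. The floors remain assumptions: an overstated floor can produce false claims, and an understated one loses power. Our finite-sample PASS guarantee requires a known moment bound, and its power depends on the learner. We have not evaluated the procedure empirically. Feedback and selection bias remain open.

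# APPENDIX

## A Properties of Floors and Cores

### A.1 A Hilbert-Space Representation

We recall a standard representation of the energy loss. View the complex-valued functions in $L^2(\mathbb R)$ as a real Hilbert space. Let $\phi(y)$ be the function

$$\omega\mapsto c\,(e^{i\omega y}-1)|\omega|^{-(1+\beta)/2},$$

with $c$ chosen so that $\|\phi(1)\|=1$. A change of variables gives $\|\phi(y)-\phi(y')\|^2=|y-y'|^\beta$. The mean $\mu(Q)=\int\phi\,dQ$ determines the characteristic function of $Q$, and hence $Q$ itself.

Expanding squares gives, for any predicted law $Q_Z$ that depends on $Z$,

$$\begin{aligned}\ell(Q,y)&=2\|\phi(y)-\mu(Q)\|^2,\\ \mathbb E[\ell(Q_Z,Y)\mid Z]&=\Gamma(Y\mid Z)+2\|\mu(Q_Z)-\mu(P_{Y\mid Z})\|^2.\end{aligned}\tag{3}$$

Apply (3) with conditioning variable $(Z,Z')$ and prediction $P_{Y\mid Z}$. Taking expectations yields

$$S(Y\mid Z)-S(Y\mid Z,Z')=2\,\mathbb E\|\mu(P_{Y\mid Z})-\mu(P_{Y\mid Z,Z'})\|^2,$$

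which proves (1).

### A.2 Proof of Lemma 4.1

*Proof.* The vector $(X_{R\setminus\{j\}},X_{\mathrm{Pa}(j)})$ is a function of noise variables other than $\varepsilon_j$. Hence $X_j\perp X_{R\setminus\{j\}}\mid X_{\mathrm{Pa}(j)}$. By (1),

$$\Omega_{j,R}\ge S\big(j\mid(R\setminus\{j\})\cup\mathrm{Pa}(j)\big)=s_j^*.\qquad\square$$

### A.3 Proof of Proposition 4.1

*Proof.* (i) If $w\in\mathrm{An}(j)$ has no parents, then $s_j^*\ge s_w^*=S(w)\ge\sigma(P)$.

(ii) Fix $A\not\ni j$, and let $i$ be the first node of $\mathrm{An}(j)\setminus A$ in a causal order. All proper observed ancestors of $i$ lie in $A$. Thus $S(i\mid A)\le\Lambda s_i^*\le\Lambda s_j^*$, which gives $s_j\le s_j^*$.

Now take $A=\{i\in V:s_i^*<s_j^*\}$. This set is closed under taking observed ancestors, so no $i\notin A$ has a descendant in it. Lemma 4.1 gives $S(i\mid A)\ge s_i^*\ge s_j^*$ for all $i\notin A$. Therefore $\Lambda s_j\ge s_j^*$. □

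### A.4 Proof of Proposition 4.2

*Proof.* By (1), removability is *hereditary*: a node removable from $R$ is removable from every subset of $R$ that contains it. We use no other property of the score.

By heredity, a union of certificates for $v$ is a certificate for $v$. Since $\{v\}$ is a certificate, a largest one exists.

If $R\supseteq C(v)$, heredity shows that no node of $C(v)\setminus\{v\}$ is removable from $R$. The deletion process therefore retains $C(v)$. It stops at a certificate, which must equal $C(v)$.

If every nonempty set has a removable node, then $v$ is removable from $C(v)$. Delete it, and continue deleting removable nodes until the set is empty. The reverse of the full deletion sequence is feasible and has $\mathrm{Pred}_\pi(v)=C(v)\setminus\{v\}$. □

## B Proofs of Identifiability Results

If $\mathcal M(s,P)$ is nonempty, every nonempty set has a removable node. Indeed, its last node in a causal order is removable by Lemma 4.1. The final assertion of Proposition 4.2 therefore applies throughout this section.

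### B.1 Proof of Theorem 5.1

*Proof.* **Feasible orderings.** Every causal order is feasible by Lemma 4.1. Conversely, let $\pi$ be feasible, and choose $\lambda_j\in[0,1]$ with $(1-\lambda_j)S(j\mid\mathrm{Pred}_\pi(j))=s_j$.

Use the complete DAG along $\pi$, and give each $j$ an independent hidden parent $L_j$. With probability $\lambda_j$, this parent is a uniform variable on $(0,1)$. Otherwise it is a symbol $*$. Let $T_j=L_j$ in the first case and $T_j=\varepsilon_j\sim\mathrm{Uniform}(0,1)$ in the second. Define $X_j$ as the conditional $T_j$-quantile under $P$ given its predecessors.

The $T_j$ are independent uniforms, so this SCM generates $P$. Given all its parents, $X_j$ is deterministic if $L_j\ne*$ and has its observational conditional law otherwise. Hence $s_j^*=s_j$, proving (i).

**Soundness.** Suppose $C(v)\setminus\mathrm{An}(v)$ is nonempty, and let $j$ be its last node in a causal order. Any proper observed descendant of $j$ comes later and lies outside $\mathrm{An}(v)$. It therefore lies outside $C(v)$. By Lemma 4.1, $j$ is removable from $C(v)$. Since $j\ne v$, this is a contradiction, proving (ii).

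**Completeness.** Apply the construction above to the feasible ordering from Proposition 4.2. The resulting SCM has $\mathrm{An}(v)=C(v)$, proving (iii). □

### B.2 Proof of Corollary 5.1

*Proof.* We use the non-sink argument of Anonymous (2026, Appendix B.2). Let $R=\mathrm{An}(v)$ and $j\in R\setminus\{v\}$. The set $R$ contains all parents of $j$ and at least one child. By faithfulness, $X_j$ depends on that child given its parents. Thus (1) gives $\Omega_{j,R}<s_j^*=s_j$.

Hence $R$ is a certificate, and Theorem 5.1(ii) gives $C(v)=R$. The local Markov property gives $S(v\mid R\setminus\{v\})=s_v^*$. □

### B.3 Proof of Theorem 5.2

*Proof.* In any SCM of $\mathcal M(s,P)$, let $W$ collect all observed and hidden variables other than $X_u$ and its descendants. By Theorem 5.1, $W$ includes $X_A$. Therefore

$$S(u\mid A)\ge S(X_u\mid W)=s_u^*\ge s_u,$$

so the two cases are exhaustive.

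**Equality.** In case (i), equation (1) shows that $X_u$ has conditional density $\rho(\cdot\mid X_A)$ given $W$. The intervention replaces this density by $g$. It changes neither the law of $W$ nor the mechanisms that generate the descendants from $(W,X_u)$. The likelihood ratio of the two joint laws is therefore $g/\rho(x_u\mid x_A)$. It involves only observed variables, which proves (i).

**Strict inequality.** Fix a law $\nu$ on $\mathbb R^D$ and an integer $r\ge2$. Take a feasible ordering in which the predecessors of $u$ are $A$. Put $d_N(x)=\lfloor rNx\rfloor\bmod r$. Build an SCM as follows.

1. Generate $X_A$ sequentially from its conditional laws under $P$.
2. Draw a hidden $L$ from the conditional law of $d_N(X_u)$ given $X_A$.
3. Draw $X_u$ from its conditional law given $X_A$ and $d_N(X_u)=L$.
4. Give each node of $D$ its predecessors and $L$ as parents. If $d_N(X_u)=L$, use its conditional law under $P$. Otherwise use its conditional law under $\nu$ given the earlier nodes of $D$.

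Without intervention, $L=d_N(X_u)$ almost surely. The SCM therefore generates $P$, and every $j\ne u$ has $s_j^*=S(j\mid\mathrm{Pred}_\pi(j))\ge s_j$.

It remains to check the floor at $u$. Write $e_l(y)=\mathbf 1\{d_N(y)=l\}$. As $N\to\infty$, $e_l(y)\to1/r$ and $e_l(y)e_l(y')\to1/r^2$ in the weak-* topologies of $L^\infty(\mathbb R)$ and $L^\infty(\mathbb R^2)$. This is immediate on rectangles and extends to integrable functions by approximation. With $\rho_a=\rho(\cdot\mid a)$, it follows that for almost every $a$,

$$\sum_{l=0}^{r-1}\frac{\iint|y-y'|^\beta e_l(y)e_l(y')\rho_a(y)\rho_a(y')\,dy\,dy'}{\int e_l(y)\rho_a(y)\,dy}\longrightarrow\Gamma(X_u\mid X_A=a).$$

Terms with zero denominator are read as zero. By (1), the left side is at most its limit. Its average over $a$ is $s_u^*$. Dominated convergence gives $s_u^*\to S(u\mid A)>s_u$, so the SCM lies in $\mathcal M(s,P)$ for large $N$.

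Under the policy $g$, the probability of $d_N(X_u)=L$ is

$$\mathbb E\sum_l\Big(\int e_l\,\rho(\cdot\mid X_A)\Big)\Big(\int e_l\,g(\cdot\mid X_A)\Big)\longrightarrow\frac1r.$$

Outside this event, $X_D$ has law $\nu$. Its law is thus within $2/r$ of $\nu$ for large $N$. Since $r$ is arbitrary, (ii) follows. □

### B.4 Proof of Proposition 5.1

*Proof.* Define $W$ as above, and let $\rho^*(\cdot\mid W)$ be the conditional density of $X_u$. The observational joint law and the joint law under $q$ differ only in this factor. Marginalization cannot increase relative entropy, so

$$\mathrm{KL}(P\,\|\,P^q)\le\mathbb E\log\frac{\rho^*(X_u\mid W)}{q(X_u\mid X_A)}\le\Delta.$$

Pinsker's inequality gives $\mathrm{TV}(P,P^q)\le\sqrt{\Delta/2}$. Finally, $\int F\,dP^g=\int(Fg/q)\,dP^q$ and $0\le Fg/q\le B$, with $0/0=0$. □

## C Proof of Theorem 6.1

The loss of an arbitrary predictor need not have finite variance. The next lemma controls its lower tail nonetheless.

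**Lemma C.1** (A minorant for the loss)**.** *Suppose $\mathbb E|Y|^{2\beta}\le M^2$. For every predictor $Q_Z$, there is a function $\ell^-(Y,Z)\le\ell(Q_Z,Y)$ with mean $S(Y\mid Z)$ and variance at most $8M^2$.*

*Proof.* Put

$$\ell^-=\Gamma(Y\mid Z)+\ell(Q_Z,Y)-\mathbb E[\ell(Q_Z,Y)\mid Z].$$

The inequality follows from (3). Since $|\ell(Q,y)-\ell(Q,0)|\le2|y|^\beta$, the conditional variance of $\ell^-$ is at most $4\mathbb E(|Y|^{2\beta}\mid Z)$. Its conditional mean is $\Gamma(Y\mid Z)\le2\mathbb E(|Y|^\beta\mid Z)$, whose second moment is at most $4M^2$. The law of total variance finishes the proof. □

*Proof of Theorem 6.1.* Put $e=6M/\sqrt m$. Consider $k$ i.i.d. block averages with variance at most $8M^2/m$. By Chebyshev's inequality, each deviates from its mean by more than $e$ with probability at most $1/4$. By Hoeffding's inequality, their median does so with probability at most $\exp(-k/8)\le\alpha/p^2$.

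This bound applies to block averages of $\ell^-$. It also applies to the estimate of each $S(i)$, because a block contains $m/2$ independent pair distances, each with second moment at most $4M^2$.

**Validity.** The case $m=0$ is trivial. Otherwise, condition on $I_1,I_2$. For each $v$ whose proposal is not a certificate, fix a removable node $j_v\in R_v\setminus\{v\}$. Medians of averages are monotone in the data, so Lemma C.1 gives

$$\mathbb P\big(\widehat\Omega_{j_v,R_v}<s_{j_v}-e\big)\le\alpha/p^2.$$

For anchored floors, apply the median bound to one minimizer of $S(i)$. It gives $\widehat s_j\le s_j+e$ for all $j$, except with probability $\alpha/p^2$.

There are at most $p+1\le p^2$ exceptional events. Outside them, $\widehat\Omega_{j_v,R_v}\ge\widehat s_{j_v}-2e$, so every proposal that is not a certificate is rejected. Then $\widehat C(v)\subseteq C(v)\subseteq\mathrm{An}(v)$ for all $v$, by Theorem 5.1.

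**Power.** Apply the median bound to the at most $p(p-1)$ losses and the $p$ marginal estimates. With probability at least $1-\alpha$, all relevant pairs satisfy $\widehat\Omega_{j,R_v}\le s_j-\gamma+e$ and $\widehat s_j\ge s_j-e$. Since $\gamma>4e$, every proposal is accepted.

**Consistency.** Fix $(j,R)$ and write $Y=X_j$, $Z=X_{R\setminus\{j\}}$. By (3), risk consistency is equivalent to

$$\mathbb E\|\mu(Q_Z)-\mu(P_{Y\mid Z})\|^2\to0.\tag{4}$$

The Cauchy–Schwarz inequality then gives $\mathbb E|\ell(Q_Z,Y)-\ell(P_{Y\mid Z},Y)|\to0$. Since $k$ is fixed, the law of large numbers shows that $\overline\Omega_{j,R}$ and $\widehat\Omega_{j,R}$ converge in probability to $\Omega_{j,R}$.

Lemma C.1 also gives the one-sided rate $\overline\Omega_{j,R}\ge\Omega_{j,R}-O_P(n^{-1/2})$. Both floor estimates have error $O_P(n^{-1/2})$. Hence, with probability tending to one, the Stage 1 rule agrees with removability for all of the finitely many pairs $(j,R)$. This includes pairs with $\Omega_{j,R}=s_j$. On that event $R_v=C(v)$. The inequalities defining a certificate are strict, so Stage 2 accepts with probability tending to one.

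**Nearest neighbors.** We use two facts from Györfi et al. (2002, Theorem 6.1 and Lemma 6.3). For a real response with finite second moment and predictors with a density, regression on $\lceil\sqrt n\rceil$ neighbors is $L^2$-consistent. The estimate also has second moment at most a dimension-dependent constant times that of the response.

Apply these facts to the coordinates $\phi_i(Y)$ of $\phi(Y)$ in an orthonormal basis. The regression estimates are exactly the coordinates of $\mu(Q_Z)$. Since $\sum_i\mathbb E\phi_i(Y)^2=\mathbb E|Y|^\beta<\infty$, dominated convergence over $i$ proves (4). □

## D Proofs of Optimality Results

### D.1 Continuity of PASS

**Lemma D.1** (Continuity)**.** *Each score $S(j\mid A)$ is continuous on densities in the norm $\int(1+\sum_i|x_i|^{2\beta})|\rho(x)|\,dx$.*

*Proof.* For a nonnegative function $\nu$ on $\mathbb R$, define

$$\Phi(\nu)=\frac{\iint|y-y'|^\beta\nu(y)\nu(y')\,dy\,dy'}{\int\nu},\qquad\Phi(0)=0.$$

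Then $0\le\Phi(\nu)\le2\int|y|^\beta\nu$. The functional $\Phi$ is continuous in the norm $\int(1+|y|^\beta)|\nu|$, with continuity at zero following from this bound. If $\nu_a(y)$ is the joint density of $(X_j,X_A)$ at $(y,a)$, then $S(j\mid A)=\int\Phi(\nu_a)\,da$.

Given a convergent sequence of densities, every subsequence has a further subsequence along which $\nu_a$ converges for almost every $a$. The dominating functions $2\int|y|^\beta\nu_a$ converge in $L^1(da)$. The generalized dominated convergence theorem gives the claim. □

### D.2 Proof of Theorem 7.1

*Proof.* Relabel so that $\pi=(1,\dots,p)$, and write $S(j\mid{<}j)$ for the score given all predecessors. Fix $n$ and $\epsilon>0$. We construct a finite mixture of laws $Q^n$, with $Q\in\mathcal P_M(G)$, within $3\epsilon$ of $P^n$ in total variation. Letting $\epsilon\downarrow0$ then proves the theorem.

**Step 1: A histogram with strict inequalities.** By assumption, $S(j\mid{<}j)\ge S(1)>0$. Multiply $X_1$ by a constant slightly below one. This decreases $S(1)$, preserves $S(j\mid{<}j)$ for $j\ge2$, and changes $P$ arbitrarily little in total variation.

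Next, approximate the resulting density in the norm of Lemma D.1 by a histogram with finitely many cubic cells of side $\delta$. We obtain a law $P_1$ such that $\mathrm{TV}(P^n,P_1^n)\le\epsilon$, the moment bound is strict, and

$$t_1:=S_{P_1}(1)<\min_{j\ge2}S_{P_1}(j\mid{<}j).$$

Choose $t_1<t_2<\dots<t_p$, all below this minimum. Let $K_j$ index the grid interval containing $X_j$. Under $P_1$, the coordinates are independent and uniform in their intervals given $K=(K_1,\dots,K_p)$.

**Step 2: Auxiliary variables that set the uncertainties.** For $j\ge2$, write $K_j=\xi_j(K_{<j})$. Here the $\xi_j$ are random functions between finite sets, independent of each other and of $K_1$. Using independent coins, let $L_j=\xi_j$ with probability $\lambda_j$ and $L_j=*$ otherwise. Define the states

$$W_j=(K_1,\dots,K_j,L_2,\dots,L_p),$$

which take values in finite sets $\mathcal W_j$.

Let $c_\delta$ be the PASS of a uniform law on an interval of length $\delta$. Then

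$$S(X_j\mid W_{j-1})=(1-\lambda_j)S_{P_1}(j\mid{<}j)+\lambda_jc_\delta.$$

Since $c_\delta=S(X_1\mid K_1)\le t_1$, we can choose $\lambda_j\in[0,1]$ so that this equals $t_j$.

**Step 3: Storing the states in observed variables.** Split each grid interval of coordinate $j$ into $N$ equal blocks. Split each block into $|\mathcal W_j|$ equal subcells. A *labeling* $\theta$ specifies, for every block of every coordinate $j$, a bijection between its subcells and $\mathcal W_j$.

For a fixed $\theta$, define $Q_\theta$ by first drawing $(W_1,\dots,W_p)$. Then, independently for each $j$, choose a uniform block of interval $K_j$ and draw $X_j$ uniformly from its subcell labeled $W_j$.

Under $Q_\theta$, the value $X_{j-1}$ determines $W_{j-1}$, which determines all earlier states. The law of $X_j$ given $X_1,\dots,X_{j-1}$ is therefore its law given $W_{j-1}$. Thus $Q_\theta$ is a Markov chain. Because $j-1\in\mathrm{Pa}_G(j)\subseteq\{1,\dots,j-1\}$, it factorizes according to $G$, and

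$$S_{Q_\theta}(j\mid\mathrm{Pa}_G(j))=S_{Q_\theta}(X_j\mid W_{j-1}),\qquad j\ge2.$$

Redrawing $X_j$ uniformly in its block moves it by at most $\delta/N$ and restores the law from Step 2. Consequently, for all $j$ and all $\theta$,

$$\big|S_{Q_\theta}(j\mid\mathrm{Pa}_G(j))-t_j\big|\le2(\delta/N)^\beta.$$

For large $N$, every $Q_\theta$ therefore satisfies the edgewise inequalities strictly. The same coupling and the bounded support show that the moment bound also remains strict.

**Step 4: Averaging over labelings.** Choose all bijections independently and uniformly, and then draw $n$ observations from $Q_\theta$. The states and block choices are independent of $\theta$. With probability at least $1-pn^2/N$, no two observations use the same block in any coordinate.

Given any such states and blocks, the selected subcells are independent and uniform, because they come from different bijections. Each coordinate is then independently uniform in its block, exactly as under $P_1$. Hence

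$$\mathrm{TV}\big(\mathbb E_\theta Q_\theta^n,\,P_1^n\big)\le pn^2/N\le\epsilon$$

for large $N$.

**Step 5: Faithfulness.** Under $Q_\theta$, the subcell indices form a finite-state Bayesian network on $G$. For any DAG with at least two states per node, Lebesgue-almost all conditional probability tables give faithful laws (Meek, 1995). Perturb the tables slightly to obtain a faithful law, keeping the positions within subcells independent and uniform. Call the resulting law $Q_\theta'$.

The positions are independent of the indices. Any conditional independence among the $X_j$ therefore implies the same relation among the indices, so $Q_\theta'$ is faithful to $G$. It factorizes according to $G$ and is thus generated by an SCM without hidden nodes.

By Lemma D.1, a small enough perturbation preserves the strict edgewise and moment inequalities. Hence $Q_\theta'\in\mathcal P_M(G)$. We may also require $\mathrm{TV}(Q_\theta^n,(Q_\theta')^n)\le\epsilon$. The mixture $\mathbb E_\theta(Q_\theta')^n$ is then within $3\epsilon$ of $P^n$. □

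### D.3 Proof of Corollary 7.1

*Proof.* Let $w$ minimize $S(i)$.

(i) By Proposition 4.2, some feasible ordering $\pi$ places $v$ before $u$. We have

$$\sigma(P)=S(w)\ge S(w\mid\mathrm{Pred}_\pi(w))\ge\sigma(P).$$

By (1), $X_w$ is independent of the vector of its predecessors. Since $X_u$ depends on $X_v$, it follows that $w\ne u$.

Move $w$ to the front. The same independence shows that no score given predecessors changes, and $v$ still precedes $u$. Apply Theorem 7.1 to the path along this ordering, in which $u\notin\mathrm{An}(v)$.

(ii) The model is anchored, so $S(w)\ge s_w^*\ge\sigma(P)=S(w)$. By (1) and faithfulness, $w$ has no parents. Choose a causal order starting at $w$. It is feasible, and some node of the indirect path lies between $u$ and $v$. The path along this ordering therefore omits the edge $u\to v$. Apply Theorem 7.1 to that path. □

### D.4 Proof of Theorem 7.2

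*Proof.* Let $\mathcal C_j$ be the closed convex hull of $\mathcal N_j$ in the separable space $L^1(\mathbb R)$. By the Hahn–Banach theorem and the Lindelöf property, it is a countable intersection of closed half-spaces. Since densities integrate to one, there are Borel functions $\ell_{j,1},\ell_{j,2},\dots$ with values in $[-1,1]$ such that a density $\nu$ lies in $\mathcal C_j$ exactly when $\int\ell_{j,i}\,\nu\ge0$ for all $i$.

The observed law of an $\mathcal N$-model has a density. A node $j$ is removable from $R$ exactly when its conditional density lies in $\mathcal C_j$ almost surely, that is, when

$$\mathbb E[\ell_{j,i}(X_j)\mid X_{R\setminus\{j\}}]\ge0\quad\text{almost surely, for all }i.\tag{5}$$

The tower property shows that (5) is hereditary. It also shows that (5) holds when $j$ has no descendant in $R\setminus\{j\}$, by conditioning additionally on $\mathrm{Pa}(j)$. Proposition 4.2 and the soundness argument in Appendix B.1 therefore apply to $C^{\mathcal N}$.

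(i) A *witness* for $(j,R)$ is a function $\ell_{j,i}(x_j)\mathbf 1\{x_{R\setminus\{j\}}\in B\}$, where $B$ is a finite union of rational boxes. If $j$ is removable, all witnesses have nonnegative mean. Otherwise (5) fails for some $i$ on a set of positive probability. Approximating that set in measure by such a $B$ gives a witness with negative mean.

Enumerate by $t=1,2,\dots$ all tuples consisting of a node $v$, a set $R\ni v$, and one witness for each $j\in R\setminus\{v\}$. Accept tuple $t$ if all its witnesses have sample mean below $-\sqrt{2\log(2^t/\alpha)/n}$. Let $\widehat C(v)$ be the union of the sets accepted for $v$.

If $R$ is not a certificate, one of its witnesses has nonnegative mean. Hoeffding's inequality then bounds the acceptance probability by $\alpha2^{-t}$. Summing over $t$ proves validity.

For $R=C^{\mathcal N}(v)$, some fixed tuple has all witness means negative. It is accepted with probability tending to one.

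(ii) Take a feasible ordering $\pi$ with $v$ before $u$, and fix $\epsilon>0$. Let $\{\nu_{j,l}\}_l$ be a countable dense subset of $\mathcal N_j$. Its finite convex combinations with rational weights are countable and dense in $\mathcal C_j$.

For almost every value of its predecessors, the conditional density of $X_j$ lies in $\mathcal C_j$. Select the first such combination within total variation $\epsilon$ of it. This selection is measurable. On the exceptional null set, select $\nu_{j,1}$.

Introduce a hidden node $L_j$ with parents $\mathrm{Pred}_\pi(j)$, distributed according to the selected weights. Draw $X_j$ from $\nu_{j,L_j}$. This defines an $\mathcal N$-model with $u\notin\mathrm{An}(v)$.

Sequential coupling shows that its observed law is within $p\epsilon$ of $P$. Every level-$\alpha$ test therefore has power at most $\alpha+np\epsilon$ at $P$. Let $\epsilon\downarrow0$.

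(iii) Fix $\nu\in\mathcal N_j$ and put $\nu_a(x)=a^{-1}\nu(x/a)$ for $a>0$. For any density $\rho$, the convolution $\rho*\nu_a$ is a mixture of members of $\mathcal N_j$. It thus satisfies all the half-space inequalities and lies in $\mathcal C_j$. As $a\downarrow0$, it converges to $\rho$ in $L^1$. Hence $\mathcal C_j$ contains every density, every node is removable, and $C^{\mathcal N}(v)=\{v\}$. □
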